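\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\CC}{\mathcal{C}}
\newcommand{\lc}{\lambda_{\mathcal{C}}}
\newcommand{\Zd}{\mathbf{Z}_+^d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{The decay parameter of a stopped queueing network:\\
a counterexample and corrected formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stopped network of $d\ge2$ single-server queues with batch arrivals
and irreducible routing, in which empty nodes refuse external customers. The
main theorem of Li (arXiv:2404.18044) states that its decay parameter $\lc$
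equals an explicit number $\lambda_*$. We show that this statement is false.
Equality holds if $\lambda_*=0$, and otherwise $\lambda_*<\lc\le d\lambda_*$.
A short argument shows that, for every $d$, $\lambda_*$ is instead the decay
parameter of the network whose rates are divided by the number of nonempty
nodes. For the original network with $d=2$ we find the exact value of $\lc$.
For $d\ge3$ and $\lambda_*>0$ we obtain only bounds. In one two-node example,
$\lambda_*=1$, $\lc=5/3$ and the process is $\lc$-recurrent.

\medskip
\noindent\textbf{Keywords:} queueing network, decay parameter, busy time,
subinvariant vectors.

\noindent\textbf{AMS Subject Classification:} Primary 60J27; Secondary 60K25.
\end{abstract}

\section{Introduction}

Let $P(t)=(p_{ij}(t))$ be the transition function of a continuous-time Markov
chain with an irreducible class $\CC$. By Kingman~\cite{Kin}, the probabilities
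$p_{ij}(t)$, $i,j\in\CC$, share an exponential decay rate, the decay parameter
\begin{equation}\label{eq:decay}
\lc=\sup\Big\{\lambda:\int_0^\infty e^{\lambda t}p_{ij}(t)\,dt<\infty\Big\}.
\end{equation}
For each $\lambda$, the integral converges either for all $i,j\in\CC$ or for
none. The chain is $\lc$-transient if it converges at $\lambda=\lc$, and
$\lc$-recurrent otherwise. Anderson~\cite{And} gives an account of this theory.

We study the following network, taken from Li~\cite{Li}.

(i) There are $d\ge2$ nodes. While node $r$ is nonempty, batches of $l\ge1$
external customers join it at rate $\lambda_{rl}$, where
$\lambda_r:=\sum_l\lambda_{rl}<\infty$. No external customer joins an empty
node.

(ii) A nonempty node $r$ completes services at rate $\mu_r>0$. The served
customer goes to node $s$ with probability $\gamma_{rs}$ and departs with the
remaining probability $\gamma_{r0}$.

(iii) The empty state is absorbing.

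Throughout, $\gamma_{rr}=0$, the matrix $(\gamma_{rs})_{1\le r,s\le d}$ is
irreducible, some $\gamma_{r0}$ is positive, and some $\lambda_r$ is positive.
The queue lengths form a Markov chain $X(t)$ on $\Zd$ with a bounded generator
$Q=(q_{ij})$. The class $\CC=\Zd\setminus\{0\}$ is irreducible, and $0$ is
accessible from it. We use these conventions.

(C-1) $e_1,\dots,e_d$ are the unit vectors, $\one=(1,\dots,1)$ and
$x^i=\prod_rx_r^{i_r}$.

(C-2) Inequalities between vectors, strict or not, hold in every coordinate.
A vector is finite if all its coordinates are.

(C-3) $D(i)=\{r:i_r>0\}$ and $c_r=\lambda_r+\mu_r$.

For $x\in[0,\infty)^d$ define $B(x)=(B_1(x),\dots,B_d(x))$ by
\[
B_r(x)=\sum_{l\ge1}\lambda_{rl}x_r^{l+1}
+\mu_r\Big(\gamma_{r0}+\sum_{s=1}^d\gamma_{rs}x_s\Big)-c_rx_r
\ \in(-\infty,\infty],
\]
and put
\[
\lambda_*=\sup\{\lambda:B(x)+\lambda x\le0\text{ for some }x\in[0,\infty)^d\}.
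\]
Since $B(\one)=0$, we have $\lambda_*\ge0$.

Decay parameters were found by Li and Chen~\cite{LC} for the one-node model and
studied by Li and Wang~\cite{LW} for multitype branching processes. For the
network above, Li~\cite{Li} proves that $\lc\ge\lambda_*$. The main theorem of
that paper, its Theorem~3.3, asserts that $\lc=\lambda_*$, and its Theorem~4.1
asserts $\lc$-transience.

\emph{Both assertions are false, so the main theorem of \cite{Li} cannot be
proved as stated.} The first part of Example~\ref{ex:main} refutes that theorem
by a direct calculation. We prove the following in its place.

(a) The formula and the transience statement both hold, for every $d$, once
row $i$ of $Q$ is divided by $|D(i)|$ (Theorems~\ref{th:shared}
and~\ref{th:trans}).

(b) For $Q$ itself, $\lambda_*\le\lc\le d\lambda_*$, and $\lc=\lambda_*$ if
and only if $\lambda_*=0$ (Theorems~\ref{th:shared} and~\ref{th:strict}).

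(c) For $Q$ itself and $d=2$, $\lc$ is determined by an explicit $2\times2$
matrix (Theorem~\ref{th:two}).

No stability or moment assumption is made. We do not determine $\lc$ when
$d\ge3$ and $\lambda_*>0$.

The reason for (a) and (b) is that $\lambda_*$ governs the sum of the busy
times of the servers, whereas $\lc$ governs the elapsed time. The proof of (a)
rests on one first-jump recursion. It needs none of the eigenvalue analysis,
change of measure or truncation used in \cite{Li}.

That recursion proves a product formula, Lemma~\ref{le:prod}, whose idea is not
new. It is a form of the total progeny equation for multitype branching
processes (Good~\cite{Good}). Its closest relatives are the first-passage
results for additive L\'evy fields of Chaumont~\cite{Ch} and of Chaumont and
Marolleau~\cite[Proposition~3.1 and Theorem~3.1]{CM}. We need positive
exponential moments, and give a direct proof. For (b) and (c) we use
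combinations of exponentials as test vectors. Ignatiouk-Robert and
Tibi~\cite{IT} use sums of exponentials to estimate the essential spectral
radius of Jackson networks. Cancelling boundary terms between exponentials is
the idea of the compensation approach of Adan, Wessels and Zijm~\cite{AWZ},
which Flin and Franceschi~\cite{FF} apply to absorption at the vertex of a
wedge.

Section~2 contains three lemmas. Section~3 treats the decay parameter,
Section~4 transiency, and Section~5 two examples.

\section{Preliminaries}

Write $B_r(x)=\sum_{j\in\Zd}b^{(r)}_jx^j$. The only negative coefficient is
$b^{(r)}_{e_r}=-c_r$, and the generator acts by
\begin{equation}\label{eq:Q}
Qv(i)=\sum_{r\in D(i)}\sum_jb^{(r)}_j\,v(i-e_r+j).
\end{equation}
Let $\tau$ be the hitting time of $0$, and put
$U_\lambda(i)=\E_i[e^{\lambda\tau};\tau<\infty]$. The first lemma collects
standard facts.

\begin{lemma}\label{le:basic}
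Let $\lambda\ge0$, and let $v$ be finite and positive on $\CC$ with $v(0)=0$.

{\rm(i)} For $i\in\CC$, $U_\lambda(i)<\infty$ if and only if the integral in
\eqref{eq:decay} converges.

{\rm(ii)} If $Qv\le-\lambda v$ on $\CC$, then $\lc\ge\lambda$.

{\rm(iii)} If $Qv\ge-\lambda v$ and $v\le KU_\nu$ on $\CC$, for some
$\nu\ge\lambda$ and some constant $K>0$, then $U_\nu=\infty$ on $\CC$.
\end{lemma}

\begin{proof}
The state $0$ is entered only from $e_1,\dots,e_d$, so
\[
U_\lambda(i)=\sum_r\mu_r\gamma_{r0}\int_0^\infty e^{\lambda t}p_{ie_r}(t)\,dt .
\]
This gives (i). Let $Q_\CC$ and $P_\CC(t)$ be the restrictions of $Q$ and
$P(t)$ to $\CC$. For $c=\lambda+\sum_rc_r$, the matrix $Q_\CC+cI$ is
nonnegative and $P_\CC(t)=e^{-ct}\sum_nt^n(Q_\CC+cI)^n/n!$. Hence
$Qv\le-\lambda v$ implies $P_\CC(t)v\le e^{-\lambda t}v$, and the same holds
with both inequalities reversed. In (ii) we get $p_{ii}(t)\le e^{-\lambda t}$,
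as required. In (iii), the Markov property gives
\[
0<v(i)\le Ke^{\nu t}P_\CC(t)U_\nu(i)=K\,\E_i[e^{\nu\tau};t<\tau<\infty].
\]
If $U_\nu(i)$ were finite, the right side would tend to $0$ as $t\to\infty$.
\end{proof}

Let $T_r$ be the total time during which node $r$ is nonempty, and let
$T=(T_1,\dots,T_d)$. Then
\begin{equation}\label{eq:sandwich}
\max_rT_r\le\tau\le T_1+\dots+T_d .
\end{equation}
For $a\in[0,\infty)^d$ define $\phi(a)\in(0,\infty]^d$ by
\[
\phi_r(a)=\E_{e_r}[e^{a\cdot T};\tau<\infty].
\]
By irreducibility, each $\phi_r$ is strictly increasing in each $a_k$ as long
as it is finite.

\begin{lemma}\label{le:prod}
For $a\in[0,\infty)^d$, the vector $\phi(a)$ is finite if and only if the
system
\begin{equation}\label{eq:sys}
B_r(x)+a_rx_r\le0,\qquad r=1,\dots,d,
\end{equation}
has a solution in $[0,\infty)^d$. In that case $\phi(a)$ is the least
solution, it satisfies \eqref{eq:sys} with equality, and
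\begin{equation}\label{eq:prod}
\E_i[e^{a\cdot T};\tau<\infty]=\phi(a)^i,\qquad i\in\Zd .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $a_r<c_r$ for all $r$. Then \eqref{eq:sys} reads
$f(x)\le x$, where
\[
f_r(x)=\frac1{c_r-a_r}\sum_{j\ne e_r}b^{(r)}_jx^j .
\]
The equation $y(s)=sf(y(s))$ determines, one coefficient at a time, a vector
$y(s)$ of formal power series with nonnegative coefficients and no constant
term. Write $y(s)^i=\sum_ng_n(i)s^n$. For every $r\in D(i)$ we have
$y^i=sy^{i-e_r}f_r(y)$, that is,
\[
(c_r-a_r)\,g_{n+1}(i)=\sum_{j\ne e_r}b^{(r)}_jg_n(i-e_r+j).
\]
Summing over $r\in D(i)$ gives
\[
g_{n+1}(i)=\sum_{j\ne i}\frac{q_{ij}}{\sum_{r\in D(i)}(c_r-a_r)}\;g_n(j),
\qquad i\in\CC .
\]
Conditioning on the first jump shows that
$\E_i[e^{a\cdot T};X\text{ reaches $0$ in exactly $n$ jumps}]$ obeys the same
recursion. It also has the same boundary values, $g_0(i)=\delta_{i0}$ and
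$g_n(0)=\delta_{n0}$, so it equals $g_n(i)$. Summing over $n$, with values in
$[0,\infty]$, we obtain $\phi(a)=y(1)$, formula \eqref{eq:prod}, and
$\phi(a)=f(\phi(a))$. Thus a finite $\phi(a)$ solves \eqref{eq:sys} with
equality.

Conversely, let $f(x)\le x$. The partial sums $S_n$ of $y(1)$ satisfy $S_0=0$
and $S_{n+1}\le f(S_n)$. By induction $S_n\le x$, and so $\phi(a)\le x$.

Finally, suppose that $a_r\ge c_r$ for some $r$. The first holding time at
$e_r$ is exponential with rate $c_r$ and independent of $\{\tau<\infty\}$, so
$\phi_r(a)=\infty$. Nor has \eqref{eq:sys} a solution. Any solution would also
be one for $a=0$, hence $x\ge\phi(0)>0$, and then $B_r(x)+a_rx_r>0$.
\end{proof}

The last lemma supplies the test vectors for (b) and (c). Given
$w,z\in(0,\infty)^d$, let $z^{(k)}$ be $w$ with its $k$th coordinate replaced
by $z_k$, and put
\[
V_k(i)=\sum_{n=0}^{i_k-1}z_k^n\,w^{i-(n+1)e_k},\qquad
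J_{rk}=\sum_jb^{(r)}_jV_k(j).
\]
Explicitly, the matrix $J=J(w,z)$ has entries
\begin{equation}\label{eq:J}
J_{rk}=\mu_r\gamma_{rk}\quad(r\ne k),\qquad
J_{kk}=\sum_{l\ge1}\lambda_{kl}\sum_{n=0}^lz_k^nw_k^{l-n}-c_k .
\end{equation}
If $z_k\ne w_k$, then $V_k(i)=\big((z^{(k)})^i-w^i\big)/(z_k-w_k)$. In that
case $J_{rk}$ is the difference quotient of $B_r$ in its $k$th variable, and it
is finite provided $\sum_l\lambda_{kl}x^l$ converges at $w_k$ and $z_k$.

\begin{lemma}\label{le:test}
Suppose that $J$ is finite, and let $u\in(0,\infty)^d$. Then $v=\sum_ku_kV_k$
is positive on $\CC$ and vanishes at $0$. For every $\lambda$ and $i\in\CC$,
\begin{equation}\label{eq:test}
\begin{split}
(Qv+\lambda v)(i)=\sum_{r\in D(i)}\Big\{&w^{i-e_r}(Ju+\lambda u)_r\\
&+\sum_ku_kV_k(i-e_r)\big[B_r(z^{(k)})+\lambda\delta_{rk}z_k\big]\Big\}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
$V_k(i)$ is positive if $i_k>0$ and zero otherwise. Splitting its defining sum
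gives $V_k(m+j)=V_k(m)(z^{(k)})^j+w^mV_k(j)$. Take $m=i-e_r$ and substitute in
\eqref{eq:Q}:
\[
QV_k(i)=\sum_{r\in D(i)}\big\{V_k(i-e_r)B_r(z^{(k)})+w^{i-e_r}J_{rk}\big\}.
\]
The same splitting gives $V_k(i)=V_k(i-e_k)z_k+w^{i-e_k}$ for $k\in D(i)$.
These two identities yield \eqref{eq:test}.
\end{proof}

\section{Decay parameter}

We begin with the process to which the formula of \cite{Li} does apply. Let
$\widehat Q$ be the generator with $0$ absorbing and
\[
\hat q_{ij}=q_{ij}/|D(i)|,\qquad i\in\CC .
\]
For the original process we also need the number
\[
\alpha=\sup\{\lambda\ge0:\eqref{eq:sys}\text{ is solvable for each of }
a=\lambda e_1,\dots,\lambda e_d\}.
\]

\begin{theorem}\label{th:shared}
{\rm(i)} The decay parameter of the $\widehat Q$-process on $\CC$ is
$\lambda_*$.

{\rm(ii)} The decay parameter of the $Q$-process satisfies
$\lambda_*\le\lc\le\alpha\le d\lambda_*$.
\end{theorem}

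\begin{proof}
Multiplying each holding time of $X$ at $i\in\CC$ by $|D(i)|$ produces the
$\widehat Q$-process, with absorption time $T_1+\dots+T_d$.
Lemma~\ref{le:basic}(i) holds for this process with the same proof. Its decay
parameter is therefore
$\sup\{\lambda\ge0:\phi(\lambda\one)\text{ is finite}\}$, which is $\lambda_*$
by Lemma~\ref{le:prod}.

By the same two lemmas, the three inequalities in (ii) follow respectively from
\[
\tau\le\sum_kT_k,\qquad T_k\le\tau,\qquad
e^{(\lambda/d)\sum_kT_k}\le\sum_ke^{\lambda T_k}.\qedhere
\]
\end{proof}

To decide when $\lc=\lambda_*$, we first check that the supremum defining
$\lambda_*$ is attained.

\begin{lemma}\label{le:att}
The vector $\phi(\lambda_*\one)$ is finite.
\end{lemma}

\begin{proof}
This is clear if $\lambda_*=0$. Otherwise, let $x=\phi(\lambda\one)$ with
$0\le\lambda<\lambda_*$. From $B(x)\le0$ we get $\sum_l\lambda_{rl}x_r^l\le c_r$
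and $\mu_r\gamma_{rs}x_s\le c_rx_r$. The first inequality bounds $x_r$,
uniformly in $\lambda$, at a node with $\lambda_r>0$. The second then bounds
every coordinate, by irreducibility. Let $\lambda\uparrow\lambda_*$ and use
monotone convergence.
\end{proof}

\begin{theorem}\label{th:strict}
For every $d\ge2$, $\lc=\lambda_*$ if and only if $\lambda_*=0$.
\end{theorem}

\begin{proof}
If $\lambda_*=0$, then $\lc=0$ by Theorem~\ref{th:shared}(ii). Suppose that
$\lambda_*>0$. For $0<\nu<\lambda_*$ take
\[
z=\phi(\lambda_*\one),\qquad w=\phi(\nu\one),\qquad u=z-w>0 .
\]
Then $B(z)=-\lambda_*z$, $B(w)=-\nu w$, and $J=J(w,z)$ is finite. Each $B_r$ is
a sum of functions of one variable, so changing the $k$th argument from $w_k$
to $z_k$ adds $J_{rk}u_k$ to it. Therefore
\begin{align*}
Ju+\lambda_*u&=B(z)-B(w)+\lambda_*u=-(\lambda_*-\nu)w<0,\\
B_k(z^{(k)})+\lambda_*z_k&=-\sum_{s\ne k}\mu_k\gamma_{ks}u_s<0,\\
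B_r(z^{(k)})&=-\nu w_r+\mu_r\gamma_{rk}u_k\qquad(r\ne k).
\end{align*}
The second inequality is strict because $d\ge2$ and the routing is
irreducible. As $\nu\uparrow\lambda_*$ we have $w\uparrow z$, so the third
expression tends to $-\lambda_*z_r<0$. Fix $\nu$ for which it is negative for
all $r\ne k$. The left sides of the first two lines remain negative when
$\lambda_*$ is replaced by a slightly larger $\lambda$, with $w,z,u$ unchanged.
Then \eqref{eq:test} gives $Qv\le-\lambda v$, and $\lc\ge\lambda>\lambda_*$ by
Lemma~\ref{le:basic}(ii).
\end{proof}

\begin{remark}
The argument of \cite{Li} fails in part (b) of the proof of its Theorem~3.2.
There $\lambda_*$ is added to the coefficient $b^{(r)}_{e_r}$ of every node.
This adds $|D(i)|\lambda_*$ to $q_{ii}$, but the next computation counts it as
$\lambda_*$.
\end{remark}

We now find the exact value for two nodes. Let $d=2$ and $\lambda>0$. When
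$\phi(\lambda e_1)$ and $\phi(\lambda e_2)$ are finite, define $w$ and $z$ by
\begin{equation}\label{eq:wz}
\phi(\lambda e_1)=(z_1,w_2),\qquad\phi(\lambda e_2)=(w_1,z_2).
\end{equation}
By Lemma~\ref{le:prod}, $z^{(k)}=\phi(\lambda e_k)$ is the least nonnegative
solution of the two equations $B_r(x)+\lambda\delta_{rk}x_k=0$, $r=1,2$. When
$J(w,z)$ is finite, let $\rho(\lambda)$ be its larger eigenvalue. As
$J_{12},J_{21}>0$, this eigenvalue is real and has an eigenvector $u>0$. All
the square brackets in \eqref{eq:test} now vanish, so $v=u_1V_1+u_2V_2$
satisfies
\begin{equation}\label{eq:two}
(Qv+\lambda v)(i)=(\rho(\lambda)+\lambda)\sum_{r\in D(i)}u_rw^{i-e_r}.
\end{equation}
All of this applies when $0<\lambda<\alpha$. Indeed, for
$\lambda<\nu<\alpha$ we have $\phi(\lambda e_k)<\phi(\nu e_k)$, and $B$ is
finite at $\phi(\nu e_k)$. Hence $w_r$ and $z_r$ are smaller than the radius of
convergence of $\sum_l\lambda_{rl}x^l$, and $J$ is finite.

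\begin{lemma}\label{le:w}
In \eqref{eq:wz}, either $w\le z^{(1)}$ or $w\le z^{(2)}$.
\end{lemma}

\begin{proof}
Otherwise $z<w$. Since $B_k$ increases in the variable other than $x_k$, we get
$B_k(z)+\lambda z_k\le B_k(z^{(k)})+\lambda z_k=0$ for $k=1,2$. In particular
$z$ solves \eqref{eq:sys} for $a=\lambda e_1$. Minimality gives
$(z_1,w_2)\le z$, contradicting $z_2<w_2$.
\end{proof}

\begin{theorem}\label{th:two}
If $d=2$, then, with $\sup\emptyset=0$,
\[
\lc=\sup\{\lambda\in(0,\alpha):\rho(\lambda)\le-\lambda\}.
\]
\end{theorem}

\begin{proof}
Let $0<\lambda<\alpha$. If $\rho(\lambda)\le-\lambda$, then $\lc\ge\lambda$ by
\eqref{eq:two} and Lemma~\ref{le:basic}(ii).

Suppose instead that $\rho(\lambda)>-\lambda$, so that $Qv\ge-\lambda v$. Take
any $\nu\in(\lambda,\alpha)$. Each of the $i_k$ terms of $V_k(i)$ is at most
$\max\{w^{i-e_k},(z^{(k)})^{i-e_k}\}$. Hence there are constants $K,K'$ with
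\[
v(i)\le K(i_1+i_2)\max_k\phi(\lambda e_k)^i
\le K'\max_k\phi(\nu e_k)^i\le K'U_\nu(i).
\]
The first step uses Lemma~\ref{le:w}, the second uses
$\phi(\lambda e_k)<\phi(\nu e_k)$, and the third uses \eqref{eq:sandwich} and
\eqref{eq:prod}. By Lemma~\ref{le:basic}(iii), $U_\nu=\infty$, so $\lc\le\nu$.
Letting $\nu\downarrow\lambda$ gives $\lc\le\lambda$. Since $0\le\lc\le\alpha$,
the formula follows.
\end{proof}

\section{Transiency}

The transience statement of \cite{Li} holds for $\widehat Q$, but it can fail
for $Q$.

\begin{theorem}\label{th:trans}
{\rm(i)} For every $d$, the $\widehat Q$-process is $\lambda_*$-transient.

{\rm(ii)} Let $d=2$ and $\lambda>0$. Suppose that the vectors in \eqref{eq:wz}
are finite, that $z_k\ne w_k$ for $k=1,2$, and that $\rho(\lambda)=-\lambda$.
Then $\lc=\lambda$ and the $Q$-process is $\lc$-recurrent.
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{le:att} and Lemma~\ref{le:basic}(i), applied
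to $\widehat Q$.

In (ii), $J$ is finite because $z_k\ne w_k$, and \eqref{eq:two} gives
$Qv=-\lambda v$. Thus $\lc\ge\lambda$. Moreover
$V_k(i)=\big((z^{(k)})^i-w^i\big)/(z_k-w_k)$, and both powers are at most
$U_\lambda(i)$, by \eqref{eq:sandwich}, \eqref{eq:prod} and Lemma~\ref{le:w}.
Lemma~\ref{le:basic}(iii) with $\nu=\lambda$ gives $U_\lambda=\infty$. So the
integral in \eqref{eq:decay} diverges at $\lambda$, which proves both claims.
\end{proof}

\section{Examples}

\begin{example}\label{ex:main}
Take two identical nodes with single arrivals at rate $1$, service rate $31/4$,
exit probability $16/31$ and transfer probability $15/31$. Then
\[
B_1(x,y)=x^2-\tfrac{35}4x+\tfrac{15}4y+4,\qquad B_2(x,y)=B_1(y,x).
\]
We have $B(2,2)=-(2,2)$ and
\[
B_1+B_2+\lambda(x+y)=(x-2)^2+(y-2)^2+(\lambda-1)(x+y).
\]
The right side is positive on $[0,\infty)^2$ when $\lambda>1$. Hence
$\lambda_*=1$.

Put $\zeta=11/6$, $\omega=3/2$ and
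\[
v(m,n)=\zeta^m\omega^n+\omega^m\zeta^n-2\omega^{m+n}.
\]
This is positive on $\CC$ and zero at the origin. By \eqref{eq:Q}, $Q$
multiplies $x^my^n$ by $B_1/x+B_2/y$ when $m,n>0$, and by $B_1/x$ when
$m>0=n$. At the points $(\zeta,\omega)$, $(\omega,\zeta)$ and
$(\omega,\omega)$, the pair $(B_1/x,B_2/y)$ equals, respectively,
\[
(-\tfrac53,0),\qquad(0,-\tfrac53),\qquad(-\tfrac56,-\tfrac56).
\]
So $Qv=-\frac53v$ when $m,n>0$. For $m>0$ we also have
$Qv(m,0)=-\frac53\zeta^m+\frac53\omega^m=-\frac53v(m,0)$, and the other axis is
symmetric. By Lemma~\ref{le:basic}(ii), $\lc\ge5/3>\lambda_*$. This already
refutes Theorem~3.3 of \cite{Li}.

For the exact value, let $(x,y)=\phi(\frac53e_1)$. By Lemma~\ref{le:prod},
$(x,y)\le(\zeta,\omega)$, and both points solve $B_1+\frac53x=B_2=0$.
Subtracting the equations and using $x\le\zeta$, $y\le\omega$ gives
\[
41(\zeta-x)\le45(\omega-y),\qquad 23(\omega-y)\le15(\zeta-x).
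\]
Since $41\cdot23>45\cdot15$, we get $(x,y)=(\zeta,\omega)$. By symmetry,
$z=(\zeta,\zeta)$ and $w=(\omega,\omega)$ in \eqref{eq:wz}. Then
$J_{11}=J_{22}=-65/12$ and $J_{12}=J_{21}=15/4$, so $\rho(5/3)=-5/3$. By
Theorem~\ref{th:trans}(ii), $\lc=5/3$ and the process is $\lc$-recurrent,
contrary to Theorem~4.1 of \cite{Li}.
\end{example}

\begin{example}
The repair network in Example~5.1 of \cite{Li} has
\[
B_1=4.4x^2-6.4x+y+1,\qquad B_2=5.625y^2-8.75y+x+2.125,
\]
and the value reported there is $\lc=1$. In fact $1.3\le\lc\le1.32$.

The point $(0.45,0.4)$ solves \eqref{eq:sys} for $a=1.3e_1$, and $(1/3,0.63)$
solves it for $a=1.3e_2$. Hence $\alpha\ge1.3$, and for $0<\lambda<1.3$ these
points bound the two vectors in \eqref{eq:wz}. By \eqref{eq:J},
$J_{12}=J_{21}=1$ and
\begin{align*}
J_{11}+\lambda&\le4.4\,(0.45+\tfrac13)-5.1<-1,\\
J_{22}+\lambda&\le5.625\,(0.4+0.63)-7.45<-1 .
\end{align*}
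Thus $\rho(\lambda)<-\lambda$, and Theorem~\ref{th:two} gives $\lc\ge1.3$. On
the other hand, completing the squares shows that
\[
0.3B_1+B_2+1.32y=1.32x^2-0.92x+5.625y^2-7.13y+2.425>0.005
\]
for all $x,y$. So \eqref{eq:sys} has no solution for $a=1.32e_2$, and
$\lc\le\alpha\le1.32$.
\end{example}

\end{document}
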